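# How Representative Can a Sample of Ranks Be: Sharp Asymptotics for Prouhet's Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sample is regarded as representative when its moments agree with those of the population. How many moments can agree exactly?**

We study this question for the population of $N$ consecutive integers (ranks). For a sample containing half of this population, Prouhet's 1851 construction matches about $\log_2N$ moments. To our knowledge, later constructions gained only a constant factor.

We prove that for the best population size $N\le X$, the answer is $(1+o(1))(\ln X)^2/\ln\ln X$. The same holds for splitting the population into any fixed number $m\ge2$ of equal samples, and no proper sample of any size does asymptotically better. In particular, this determines asymptotically the largest multiplicity of the root 1 of a polynomial of degree less than $X$ with coefficients $\pm1$. For suitable $N$, we also match $c(\ln N/\ln\ln N)^2$ moments in polynomial time.

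## I. Introduction to the problem

When a sample is studied in place of a whole population, we want it to reproduce the population's mean, variance, skewness, and as many further moments as possible. Gamez, Modave, and Kosheleva [10] proved that selecting the best sample by such criteria is NP-hard, both for samples containing half of the population and for smaller ones.

This leaves a more basic question: how representative *is* the best sample? The first case to understand is that of a single characteristic whose values are $N$ consecutive integers. Every characteristic without ties takes this form when its values are replaced by their ranks.

This case has a long history. Prouhet [17] showed that $N=m^{d+1}$ consecutive integers can be split into $m$ equal samples, each matching the first $d$ moments. For $m=2$, Byrnes conjectured that this $N$ is the smallest possible. Boyd [6] disproved the conjecture. He also gave an argument showing that $d=O((\ln N)^2/\ln\ln N)$; see also [5].

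Further small examples were found by computer [3], [7]. Combining such examples improves Prouhet's $d\approx\log_2N$ by a constant factor. The number of solutions for fixed $d$ was estimated in [9]. As far as we know, it has remained open whether $d/\ln N$ is bounded.

In this paper, we show that it is not, and that the bound which comes from Boyd's argument is asymptotically exact, including its constant.

*Comment.* In the usual Prouhet–Tarry–Escott problem, the two sets with equal moments need not cover an interval. There, the pigeonhole principle gives sets of size $O(d^2)$. A sample and its complement must cover the whole population, so that argument does not apply. For connections between such power-sum equations and NP-hardness, see [11], [19].

## II. Towards formulation of the problem in exact terms

**Definition 1.** *By the* population of size $N$*, we mean the set $[N]=\{0,1,\ldots,N-1\}$. By a* sample*, we mean a non-empty proper subset $I\subset[N]$.*

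**Definition 2.** *A sample $I$* matches $d$ moments *if*
$$\frac1{|I|}\sum_{x\in I}x^i=\frac1N\sum_{x\in[N]}x^i\qquad(1\le i\le d).$$

*Comment.* Equivalently, the means agree, and so do all central moments of order at most $d$. In [10], only the mean and the even central moments are compared. For ranks, these alone are easy to match: if $8\mid N$, a suitable choice of one object from each pair $\{x,N-1-x\}$ matches them all. We therefore include the odd moments.

**Definition 3.**

- *By $d^*(N)$, we denote the largest number of moments matched by a sample from $[N]$.*
- *For $m\ge2$ dividing $N$, by $d_m(N)$, we denote the largest $d$ such that $[N]$ can be split into $m$ samples of size $N/m$, each matching $d$ moments.*

We identify a set $I$ with the polynomial $I(z)=\sum_{x\in I}z^x$, and we write $J(z)=1+z+\cdots+z^{N-1}$. By differentiating at $z=1$, we see that $I$ matches $d$ moments if and only if
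$$(1-z)^{d+1}\ \text{ divides }\ N\cdot I(z)-|I|\cdot J(z).\tag{1}$$

*Comment.* The coefficients of $2I-J$ are $\pm1$. Thus, $d_2(N)+1$ is the largest multiplicity of the root 1 among polynomials of degree $N-1$ with coefficients $\pm1$ (Littlewood polynomials).

## III. Main results

**Proposition 1.** *For every fixed $m\ge2$, as $X\to\infty$,*
$$\max_{N\le X,\ m\mid N}d_m(N)\ \sim\ \max_{2\le N\le X}d^*(N)\ \sim\ \frac{(\ln X)^2}{\ln\ln X}.$$

*Comment.* Equivalently, the smallest $N$ with $d_m(N)\ge d$ is
$$\exp\Big((1+o(1))\sqrt{\tfrac12\,d\ln d}\Big),$$
in place of Prouhet's $m^{d+1}$. The main term does not depend on $m$.

Our proof of Proposition 1 uses the pigeonhole principle and does not give a polynomial-time algorithm. We can obtain one by giving up a factor of order $\ln\ln X$.

**Proposition 2.** *There is a constant $c>0$ with the following property. For every fixed $m\ge2$, a deterministic algorithm, given a sufficiently large integer $X$, finds in time polynomial in $X$:*

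- *a population size $N$ with $X/2\le N\le X$, and*
- *a partition of $[N]$ into $m$ equal samples, each matching at least $c(\ln X/\ln\ln X)^2$ moments.*

## IV. Proof of Propositions 1 and 2

### A. Main idea: rounding a fuzzy partition

If every object belongs to each of the $m$ samples with degree $1/m$, then all moments match. We want to round this fuzzy partition to an ordinary one. Boyd's argument shows that rounding can be obstructed by the values of $I(z)$ at roots of unity, so we must control these values too.

We use two auxiliary polynomials. The first, $W$, has small coefficients, and we show that rounding can preserve all remainders modulo $W$, provided that these remainders have integer coefficients. The second, $U$, is used to make the remainders integral by a slight change of the membership degrees. Its coefficients may be almost as large as $N$, and this is what gives the sharp constant.

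*Comment.* Several ingredients are known.

- Rounding through a vertex of a polytope is used in [2] and in balanced sampling [8].
- Setting aside objects that will absorb the last errors is the absorption method [18].
- The idea that short linear relations make divisibility conditions sufficient appears in [14].
- Lemma 2 follows the method of Atkinson [1], Odlyzko [16], and Kolountzakis [13].
- The pigeonhole step in Lemma 3 goes back to [4]. For Vandermonde products in this setting, see [15].

### B. Notation and the rounding lemma

Let $\|P\|$ denote the sum of the absolute values of the coefficients of $P$. Then
$$\|P\|\le(\deg P+1)\max_{|z|=1}|P(z)|.\tag{2}$$

By a *product of order* $r\ge1$, we mean a polynomial $W=\prod_{i=1}^r(1-z^{a_i})$ with positive integers $a_i$. Its constant coefficient is 1 and its leading coefficient is $\pm1$. In particular, $z$ is invertible modulo $W$.

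We write $\equiv$ for congruence modulo $W$. A real polynomial is *integral* if its remainder modulo $W$ has integer coefficients. Every integer polynomial is integral. Since $1-z^a$ divides the Laurent polynomial $1-z^{at}$, we have
$$P(z)\equiv0\ \Longrightarrow\ P(z^t)\equiv0\qquad\text{for every integer }t\ne0.\tag{3}$$

A *fuzzy partition* is a tuple $F_1,\ldots,F_m$ of polynomials with non-negative coefficients whose sum is $J$. The coefficient of $z^x$ in $F_j$ is the *membership degree* of the object $x\in[N]$ in the $j$-th sample.

**Lemma 1.** *Let $N$ be larger than a suitable absolute constant. Let $W$ be a product, let $G$ be a non-zero multiple of $W$ with coefficients in $\{-1,0,1\}$, and assume that*
$$m,\ \|W\|,\ \deg G\ \le\ N^{1/30}.$$
*Let $F_1,\ldots,F_m$ be a fuzzy partition in which every $F_j$ is integral and all membership degrees are at least $1/(2m)$. Then there is a partition $I_1,\ldots,I_m$ of $[N]$ with $I_j\equiv F_j$ for all $j$. For rational membership degrees, it can be computed from $W$, $G$, and the $F_j$ in polynomial time.*

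We prove this lemma in the next three subsections. Put $\Gamma=\lfloor N^{1/30}\rfloor$. For large $N$, we have $\Gamma\ge\max(100,\log_2N)$. After dividing $G$ by a signed power of $z$, we may assume that
$$G=1+\sum_{i=1}^Eg_iz^i,\qquad D\stackrel{\text{def}}{=}\deg W\le E\le\Gamma.$$

### C. Rounding: a short list of possible corrections

We first find a set $H\subseteq[N]$ with $|H|\le3\Gamma^9$ that has the following property.

$(*)$ *Every integral polynomial $P$ of degree less than $N$ with $\|P\|\le\Gamma^2$ is congruent to $\sum_{h\in H}b_hz^h$ for some integers $b_h$ with $|b_h|\le\Gamma^{11}$.*

Choose a prime $\tau$ with $D<\tau\le2D$. Let $S$ be the largest integer for which $\tau^S\Gamma^7\le N-1$, and let
$$H=[N]\cap\{\tau^sy:\ s,y\in\mathbb Z,\ 0\le s\le S,\ 0\le y\le\tau\Gamma^7\}.$$
Since $S+1\le\Gamma$, we have $|H|\le3\Gamma^9$. By the maximality of $S$, the set $H$ contains the set $H_0$ of all multiples of $\tau^S$ in $[N]$.

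*Real coefficients.* We claim that for each $x\in[N]$, the monomial $z^x$ is congruent to a real polynomial supported on $H_0$ with norm at most $2D$. By the separation theorem for convex sets, it suffices to prove that
$$|f(x)|\le2D\max_{h\in H_0}|f(h)|\tag{4}$$
whenever $f(x)=\psi(z^x)$ for a linear functional $\psi$ on $\mathbb R[z]/(W)$.

Such an $f$ satisfies the linear recurrence with characteristic polynomial $W$. Hence
$$f(x)=\sum_\zeta f_\zeta(x)\,\zeta^x,$$
where $\zeta$ runs over the at most $D$ distinct roots of $W$, and the $f_\zeta$ are complex polynomials of degree less than $D$. Let $\sigma$ be the maximum of $|f_\zeta(u)|$ over all $\zeta$ and all real $u\in[0,N-1]$, attained at $(\zeta_0,u_0)$. Then $|f(x)|\le D\sigma$ on $[N]$.

Take $k=2D^3$ consecutive points of $H_0$, all within distance $k\tau^S$ of $u_0$. By Markov's inequality for polynomials, $|f_\zeta'|\le2D^2\sigma/(N-1)$ on $[0,N-1]$. So at each of these points $h$,
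$$|f_\zeta(h)-f_\zeta(u_0)|\le\frac{2D^2k\sigma}{\Gamma^7}\le\frac{\sigma}{4D}.$$

Every root of $W$ is a root of unity of order at most $D<\tau$. Hence, for $\zeta\ne\zeta_0$, the number $\omega=(\zeta/\zeta_0)^{\tau^S}$ is a root of unity of order at most $D^2$, and $\omega\ne1$. Thus $|1-\omega|\ge4/D^2$, and the average of $k$ consecutive powers of $\omega$ has absolute value at most $D^2/(2k)=1/(4D)$.

It follows that the average of $f(h)\zeta_0^{-h}$ over our $k$ points has absolute value at least $\sigma-\sigma/4-\sigma/4=\sigma/2$. This proves (4).

*Integer coefficients.* By the claim, the polynomial $P$ in $(*)$ is congruent to a real polynomial $P'$ supported on $H$ with $\|P'\|\le2\Gamma^3$.

For $h\in H$ with $h\ge D$, write $h=\tau^sy$ as in the definition of $H$, with the smallest possible $s$. Then $y\ge D$. Indeed, either $s=0$ and $y=h$, or the minimality of $s$ gives $y>\Gamma^7$. Therefore the polynomial
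$$W_h=z^{h-D\tau^s}\,W(z^{\tau^s})$$
is supported on $H$. Its leading term is $\pm z^h$, its norm is at most $\Gamma$, and $W_h\equiv0$ by (3).

Go through these $h$ in decreasing order. At each step, add to $P'$ a multiple $\alpha W_h$, with $|\alpha|\le1/2$, that makes the coefficient of $z^h$ an integer. At the end, all terms of degree at least $D$ have integer coefficients. The remaining part is then integral and has degree less than $D$, so its coefficients are integers too. The final norm is at most $2\Gamma^3+|H|\Gamma/2\le\Gamma^{11}$. This proves $(*)$.

### D. Rounding: setting aside switches

Let $T=\lfloor(N-1)/(2E)\rfloor$, so that $T\ge\Gamma^{29}/4$. For each $x\in[N]$, consider the $T$ *lines*
$$\ell(x,t)=\{x+t,x+2t,\ldots,x+Et\}\subseteq[N].$$
Here $t=1,\ldots,T$ if $x\le(N-1)/2$, and $t=-1,\ldots,-T$ otherwise. By (3), each line gives a relation
$$z^x\equiv-\sum_{i=1}^Eg_iz^{x+it}.\tag{5}$$
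For a fixed $x$, any given object lies on at most $E$ of these lines. So a set of at most $\Gamma^{23}$ objects meets at most $\Gamma^{24}\le T/2$ of them.

For each $j<m$ and each $h\in H$, choose $2\Gamma^{11}$ lines $\ell(h,t)$, in such a way that all the chosen lines are pairwise disjoint. This can be done greedily, because the total number of objects needed is at most $2\Gamma^{11}m|H|E\le\Gamma^{23}$. Let $\Omega$ be the union of the chosen lines. We call these lines *switches*.

On a switch chosen for $(j,h)$, let $X^\pm=\{h+it:1\le i\le E,\ g_i=\pm1\}$. By (5),
$$X^-(z)-X^+(z)\equiv z^h.$$
The switch has two states: either $X^+$ or $X^-$ belongs to sample $j$, and the rest of the line belongs to sample $m$. Put half of the switches for $(j,h)$ in each state.

By flipping some of these switches, we can add $bz^h$ to the $j$-th sample modulo $W$, for any integer $b$ with $|b|\le\Gamma^{11}$. The only other sample affected is the $m$-th.

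### E. Rounding: the remaining objects

Assigning the objects of $\Omega$ in this way changes the membership degree of each $u\in\Omega$ in sample $j$ by some $\delta_{j,u}$. Here $|\delta_{j,u}|\le1$ and $\sum_j\delta_{j,u}=0$. We compensate for these changes outside $\Omega$.

For $u\in\Omega$, at least $T/2$ lines $\ell(u,t)$ avoid $\Omega$. Averaging (5) over them gives $z^u\equiv K_u$, where $K_u$ is supported on $[N]\setminus\Omega$ and has coefficients of absolute value at most $2E/T$. Replace $F_j$ by
$$F_j+\sum_{u\in\Omega}\delta_{j,u}\,(z^u-K_u).$$
The remainders modulo $W$ do not change, and neither does the sum over $j$. Outside $\Omega$, each membership degree changes by at most $2E|\Omega|/T\le8\Gamma^{-5}\le1/(2m)$. So we still have a fuzzy partition, and it agrees with the switches on $\Omega$.

Consider all fuzzy partitions with these remainders and these values on $\Omega$. They form a non-empty bounded polytope. Its variables are the non-negative membership degrees outside $\Omega$. It has one equation for each object outside $\Omega$, and $(m-1)D$ equations for the remainders of the first $m-1$ samples.

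At a vertex, the number of positive variables does not exceed the number of equations. Each object uses at least one positive variable. Hence at most $(m-1)D\le\Gamma^2$ objects are shared between samples. Move these objects entirely to sample $m$.

We obtain an ordinary partition $I_1,\ldots,I_m$. For each $j<m$, we have $F_j-I_j\equiv P_j$, where $P_j$ has degree less than $N$ and $\|P_j\|\le\Gamma^2$. Since $F_j$ and $I_j$ are integral, so is $P_j$. By $(*)$, the switches can remove this error. After that, $I_j\equiv F_j$ for all $j<m$. The same then holds for $j=m$, because both tuples sum to $J$.

The construction consists of greedy choices, rational arithmetic, and linear programs of polynomial size (for the vertex and for the polynomials $P'$). Lemma 1 is proven.

### F. Products of high order and small norm

**Lemma 2.** *Let $n\ge2$ be an integer, let $A>0$, and put $\eta=2\sqrt{n\ln n}+2$. There are integers $e_a\ge0$ for which $U=\prod_{a=1}^{n-1}(1-z^a)^{e_a}$ and $r=\sum_ae_a$ satisfy*
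$$|r-A(n-1)|\le\eta,\qquad\max_{|z|=1}\ln|U(z)|\le(A+\eta)(\ln n+1).$$

*Proof.* The weights $w_a=2A(1-a/n)$ sum to $A(n-1)$. Since the Fejér kernel is non-negative, $\sum_aw_a\cos a\theta\ge-A$ for all $\theta$.

Round each $w_a$ independently to a neighboring integer $e_a$ with expected value $w_a$. Let $\Delta(\theta)=\sum_a(e_a-w_a)\cos a\theta$. By Hoeffding's inequality, for each $\theta$, the probability that $|\Delta(\theta)|>2\sqrt{n\ln n}$ is at most $2n^{-8}$. So some rounding avoids this event at all $n^2$ points $2\pi i/n^2$, $0\le i<n^2$. Since $|\Delta'|\le n^2/2$, this rounding has $|\Delta|\le\eta$ everywhere.

Taking $\theta=0$ gives the bound on $r$. We also get $C(\theta)\stackrel{\text{def}}{=}\sum_ae_a\cos a\theta\ge-(A+\eta)$.

Put $\rho=1-1/n$. For $|w|=1$, we have $|1-\rho w|^2=(1-\rho)^2+\rho|1-w|^2\ge\rho|1-w|^2$. Expanding $\ln|1-\rho w|$ in a series, we conclude that
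$$\ln|U(e^{i\theta})|\le\frac r2\ln\frac1\rho-\sum_{k\ge1}\frac{\rho^k}{k}\,C(k\theta)\le\frac{r}{2(n-1)}+(A+\eta)\ln n.$$
The first term is at most $A+\eta$. The lemma is proven.

### G. From a product to a partition

**Lemma 3.** *Fix $m\ge2$ and $\varepsilon>0$, and let $N$ be sufficiently large. Suppose that $U$ is a product of order $r\le(\ln N)^2$ such that*

- *$\deg U\le N/4$ and $\|U\|\le N^{1-\varepsilon}$, and*
- *$U$ divides $J$ in $(\mathbb Z/m\mathbb Z)[z]$.*

*Then $m\mid N$ and $d_m(N)\ge r-1$.*

*Proof.* We first choose $W$ and $G$. Apply Lemma 2 with $n=\lceil(\ln N)^{1.3}\rceil$ and $A=(\ln N)^{0.8}$; here $\eta=o(A)$. We get a product $W$ of order $(1+o(1))(\ln N)^{2.1}\ge r$ and of degree $D=(\ln N)^{O(1)}$. By (2), $\|W\|=N^{o(1)}$.

Put $E=D^3$, and let $x<E$. Write the remainder of $z^x$ modulo $W$ by Newton's interpolation formula at the roots of $W$, counted with multiplicity. The $i$-th divided difference is a sum of $\binom xi$ products of roots. Since the roots lie on the unit circle, the remainder has norm at most $\sum_{i<D}\binom xi2^i\le(2E)^D$.

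So the $2^E$ polynomials of degree less than $E$ with coefficients 0 and 1 have at most $(2E)^{D(D+2)}$ different remainders. For large $D$, this number is less than $2^E$. The difference of two such polynomials with the same remainder is a multiple $G$ of $W$, as required in Lemma 1.

Next, we construct the fuzzy partition. There is an integer polynomial $Q$ for which $J-UQ$ has all coefficients divisible by $m$. Reduce $Q$ first modulo $W$ and then modulo $m$. This gives a polynomial $Q_0$ of degree less than $D$ with coefficients in $\{0,\ldots,m-1\}$. Put $R=UQ_0$. Then
$$(J-R)/m\ \text{ is integral},\qquad\|R\|\le mD\,N^{1-\varepsilon}.$$

The coefficients of $R$ are too large to be used as changes of membership degrees, so we spread them over the population. Let $T_0=\lfloor N/(2D)\rfloor$ and
$$K=1-\frac1{T_0}\sum_{t=1}^{T_0}W(z^t),\qquad Y=RK.$$
By (3), $K\equiv1$, so $Y\equiv R$. Since $\deg K\le N/2$, we have $\deg Y<N$.

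The constant coefficient of $K$ is 0. Each coefficient of $W$ contributes at most once to any other coefficient of $K$. So all coefficients of $K$ have absolute value at most $\|W\|/T_0$, and those of $Y$ have absolute value at most
$$\|R\|\cdot\|W\|/T_0\le N^{-\varepsilon+o(1)}.$$

Now take
$$F_j=\frac{J-Y}{m}\quad(j<m),\qquad F_m=\frac{J+(m-1)Y}{m}.$$
For large $N$, this is a fuzzy partition with all membership degrees at least $1/(2m)$. The polynomials $F_j$ with $j<m$ are integral, and hence so is $F_m=J-\sum_{j<m}F_j$.

Lemma 1 gives a partition with $I_j\equiv F_j$. Both $W$ and $Y$ are divisible by $(1-z)^r$, so $mI_j-J$ is divisible by $(1-z)^r$. Setting $z=1$ gives $|I_j|=N/m$. By (1), each $I_j$ matches $r-1$ moments. The lemma is proven.

The divisibility assumption can be ensured as follows.

**Lemma 4.** *Let $U=\prod_{i=1}^r(1-z^{a_i})$, let $L$ be a common multiple of the $a_i$, and let $s=\lceil\log_2r\rceil$. If $Lm^{s+1}$ divides $N$, then $U$ divides $J$ in $(\mathbb Z/m\mathbb Z)[z]$.*

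*Proof.* With $M=N/L$, we have
$$J=(1+z+\cdots+z^{L-1})\sum_{k\ge1}\binom Mk(z^L-1)^{k-1}.$$
For $1\le k\le r$, no prime occurs in $k$ with exponent larger than $s$. Since $m^{s+1}$ divides $k\binom Mk=M\binom{M-1}{k-1}$, it follows that $m\mid\binom Mk$. The terms with $k>r$ are divisible by $(1-z^L)^r$, and hence by $U$. The lemma is proven.

### H. Lower bound in Proposition 1

Fix a small $\varepsilon>0$. Apply Lemma 2 with
$$n=\lfloor(1-\varepsilon)\ln X\rfloor,\qquad A=(1-2\varepsilon)\frac{\ln X}{\ln n}.$$
Again $\eta=o(A)$. We get a product $U$ of order
$$r\sim(1-\varepsilon)(1-2\varepsilon)\frac{(\ln X)^2}{\ln\ln X}.$$
Its degree is at most $rn$, and $\|U\|\le X^{1-2\varepsilon+o(1)}$ by (2).

Let $L=\operatorname{lcm}(1,\ldots,n)$, and let $s$ be as in Lemma 4. By the prime number theorem, $Lm^{s+1}=X^{1-\varepsilon+o(1)}$. So this number has a multiple $N$ between $X/2$ and $X$.

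By Lemmas 3 and 4, $d^*(N)\ge d_m(N)\ge r-1$. Since $\varepsilon$ is arbitrary, the lower bound follows.

### I. Upper bound in Proposition 1

The next lemma is Boyd's argument [6], written for an arbitrary sample size. Here $\varphi$ is Euler's function.

**Lemma 5.** *Let a sample $I$ match $r-1$ moments, and let $|I|/N=b/m$ in lowest terms. Then:*

*(a) $m$ divides $\binom Nk$ for $1\le k\le r$;*

*(b) if $q$ is a power of a prime $p$, with $p\nmid m$ and $q\nmid N$, then*
$$r\ln p\le\varphi(q)\ln\big((m-1)N\big).$$

*Proof.* By (1), the polynomial $P=mI-bJ$ is divisible by $(1-z)^r$ in $\mathbb Z[z]$. The first $r$ Taylor coefficients of $J$ at 1 are $\binom N1,\ldots,\binom Nr$. This gives (a).

Let $\zeta$ be a primitive $q$-th root of unity, and let $p'$ be a prime factor of $m$. If $P(\zeta)=0$, then the cyclotomic polynomial $\Phi_q$ divides $P$. Hence, modulo $p'$, it divides $z^N-1$. Since $p'\ne p$, the roots of $\Phi_q$ in characteristic $p'$ have order exactly $q$. This gives $q\mid N$, a contradiction.

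So the field norm of $P(\zeta)$ is a non-zero integer. It is divisible by $p^r$, because $1-\zeta$ has norm $p$. Each of the $\varphi(q)$ conjugates of $P(\zeta)$ has absolute value at most $(m-1)N$. This gives (b), and the lemma is proven.

Now let $N\le X$, and let $I$, $r$, and $m$ be as in Lemma 5. In this subsection, $m$ need not be fixed.

If a prime $p\le r$ divides $m$, then it divides $N/m$. Indeed, $p\mid N$, so $\binom{N-1}{p-1}$ is not divisible by $p$, while $m$ divides $\binom Np=\frac Np\binom{N-1}{p-1}$ by (a).

Let $p$ be the smallest prime that does not divide $N/m$, and fix $\delta>0$. By the prime number theorem, for large $X$,
$$p\le y\stackrel{\text{def}}{=}\ln(N/m)+\delta\ln X.$$
If $p>r$, then $r=O(\ln X)$. Otherwise, by the previous paragraph, $p$ divides neither $m$ nor $N$. The function $(u-1)/\ln u$ is increasing, so (b) with $q=p$ gives
$$r\le\frac{y\ln(mN)}{\ln y}\le\frac{(\ln N)^2-(\ln m)^2+2\delta(\ln X)^2}{\ln(\delta\ln X)}\le(1+2\delta+o(1))\frac{(\ln X)^2}{\ln\ln X}.$$
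Since $\delta$ is arbitrary, Proposition 1 is proven.

### J. The algorithm

To prove Proposition 2, we give $W$ and $G$ explicitly. Let $n=\lfloor c_0\ln X/\ln\ln X\rfloor$ for a small absolute constant $c_0>0$. Put $t_j=j+n^3\,n!\,n^j$ for $1\le j\le n$, and
$$W=\prod_{1\le i<j\le n}(1-z^{j-i}),\qquad G=\prod_{1\le i<j\le n}(z^{t_j}-z^{t_i}).$$
The order of $W$ is $r=n(n-1)/2$. Up to a signed power of $z$, the polynomial $W$ is a Vandermonde determinant, so $\|W\|\le n!$. Since $j-i$ divides $t_j-t_i$, the polynomial $W$ divides $G$.

The polynomial $G$ is also a Vandermonde determinant. It is a sum of terms $\pm z^{\sum_j\pi(j)t_j}$ over all bijections $\pi:\{1,\ldots,n\}\to\{0,\ldots,n-1\}$. Since $\sum_j\pi(j)j<n^3$, such an exponent determines $\sum_j\pi(j)n^j$, whose digits in base $n$ determine $\pi$. Hence the exponents are distinct, and the coefficients of $G$ lie in $\{-1,0,1\}$. Also, $\deg G\le n^{O(n)}$.

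Let $L=n!$, and let $s$ be as in Lemma 4. If $c_0$ is small and $X$ is large, then $Lm^{s+1}$, $\|W\|$, and $\deg G$ are all at most $(X/2)^{1/30}$. Let $N$ be the largest multiple of $Lm^{s+1}$ that does not exceed $X$.

By Lemma 4, applied to $W$, the polynomial $J/m$ is integral. Apply Lemma 1 with $F_1=\cdots=F_m=J/m$. In polynomial time, we get $m$ equal samples, each matching $r-1$ moments. Proposition 2 is proven.

## V. Auxiliary results

### A. Motivations

Proposition 1 describes the most favorable population sizes. In practice, the size is given. For samples containing half of the population, we now determine the answer for every even $N$ up to a factor $O(\ln\ln N)$, and more precisely for several families of sizes.

### B. Definitions

**Definition 4.** *For an even $N$:*

- *by $2^v$, we denote the largest power of 2 that divides $N$;*
- *by $q$, we denote the smallest odd prime power that does not divide $N$;*
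- *by the* capacity *of $N$, we mean $B=\min(2^v,\ q\ln N)$.*

*Comment.* All odd primes below $q$ divide $N$, so $q=O(\ln N)$.

### C. Results

**Proposition 3.** *There is an absolute constant $c>0$ such that, for every even $N$,*
$$\frac{cB}{\ln q}\le d_2(N)+1\le B.$$
*Moreover, for every fixed $\varepsilon>0$, if $N$ is even and sufficiently large and $2^v\le(1-\varepsilon)\log_2N$, then $d_2(N)=2^v-2$.*

**Proposition 4.** *As $v\to\infty$ and $k\to\infty$,*
$$d_2(2^v)\sim\frac{\ln4}{\ln3}\,v,\qquad d_2(k!)\sim k^2.$$

*Comment.* Thus, even for Prouhet's own sizes $N=2^v$, the best half matches asymptotically about 26% more moments than his does.

### D. Proof of Propositions 3 and 4

*Upper bounds.* We use Lemma 5 with $m=2$. Since $\binom N{2^v}$ is odd, part (a) gives $d_2(N)+1\le2^v-1$. Part (b) gives $d_2(N)+1\le q\ln N$. For Proposition 4, apply (b) with the prime 3 when $N=2^v$, and with the smallest prime $p>k$ when $N=k!$. In the second case, $p\sim k$ and $\ln N\sim k\ln k$.

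*Divisibility modulo 2.* All lower bounds will follow from Lemma 3. Let $a'$ denote the odd part of an integer $a$. Modulo 2, we have $1-z^a=(1-z^{a'})^{a/a'}$, and $J$ is divisible by $(1-z^{N'})^{2^v-1}$. Hence $\prod_i(1-z^{a_i})$ divides $J$ modulo 2 whenever
$$\text{every }a_i'\text{ divides }N\quad\text{and}\quad\sum_ia_i/a_i'<2^v.\tag{6}$$

*Lower bounds in Proposition 3.* We may assume that $N$ is large, since finitely many sizes can be absorbed into $c$. First take $U=(1-z)^r$ with
$$r=\min\big(2^v-1,\ \lfloor(1-\varepsilon)\log_2N\rfloor\big).$$
This product satisfies (6), and $\|U\|=2^r\le N^{1-\varepsilon}$. This proves the exact formula. With $\varepsilon=1/2$, it also proves the general lower bound when $B/\ln q\le\ln N$.

Suppose now that $B/\ln q>\ln N$. Put
$$n=\min\big(q,\lfloor\tfrac1{10}\ln N\rfloor\big),\qquad\lambda=\frac{B}{10q^2\ln q},\qquad e_a=\lceil\lambda(n-a)\rceil,$$
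and let $U=\prod_{a=1}^{n-1}(1-z^a)^{e_a}$. Its order $r$ satisfies
$$\frac{\lambda n(n-1)}2\le r\le\frac{\lambda n^2}2+n\le\frac{B}{5\ln q}.$$
Since $q=O(\ln N)$, the ratio $n/q$ is bounded away from 0. So $cB/\ln q\le r\le(\ln N)^2$.

Hadamard's inequality for the Vandermonde determinant gives $\prod_a|1-z^a|^{n-a}\le n^{n/2}$ for $|z|=1$. Hence $|U(z)|\le2^nn^{\lambda n/2}\le N^{1/5}$ on the unit circle. Since $\deg U\le rn$, we get $\|U\|\le N^{1/2}$ by (2).

The odd part of every $a<n\le q$ divides $N$. Since the $e_a$ are non-increasing, the sum of $e_a$ over the multiples $a$ of $2^i$ is at most $r/2^i$. Therefore
$$\sum_ae_a\,\frac a{a'}\le r(1+\log_2q)\le\frac B2<2^v.$$
So (6) holds, and Lemma 3 gives $d_2(N)+1\ge r$.

*Lower bound for $N=2^v$.* We use Gelfond's estimate [12]:
$$\prod_{i=0}^{h-1}|1-z^{2^i}|\le2\cdot3^{(h-1)/2}\qquad(|z|=1).$$
To check it, put $u_i=|1-z^{2^i}|$. Then $u_i^2u_{i+1}=u_i^3\sqrt{4-u_i^2}\le3^{3/2}$. Multiply these inequalities for $0\le i\le h-2$ by $u_0u_{h-1}^2\le8$, and take cube roots.

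Let $h=\lfloor\sqrt v\rfloor$, and let $e$ be the largest integer with $(2\cdot3^{(h-1)/2})^e\le N^{1-2\varepsilon}$. The product $U=\prod_{i=0}^{h-1}(1-z^{2^i})^e$ has order
$$eh\sim(1-2\varepsilon)\,\frac{2\ln N}{\ln3}.$$
Its degree is less than $e2^h=N^{o(1)}$. So (6) holds, $\|U\|\le N^{1-\varepsilon}$ by (2), and Lemma 3 applies.

*Lower bound for $N=k!$.* Apply Lemma 2 with $n=k$ and $A=(1-2\varepsilon)k$. We get a product $U$ of order $r\sim(1-2\varepsilon)k^2\le(\ln N)^2$, of degree at most $rk$, and with $\|U\|\le N^{1-\varepsilon}$. Every $a<k$ divides $N$, and $rk<2^v$ because $v\ge\lfloor k/2\rfloor$. So (6) holds, and Lemma 3 applies.

In both cases $\varepsilon$ is arbitrary, so the propositions are proven.

## VI. Conclusions

Selecting the most representative sample is NP-hard in general. For populations of ranks, we can nevertheless say how representative the best sample is. Over all sizes $N\le X$, the largest number of exactly matched moments is asymptotic to $(\ln X)^2/\ln\ln X$. This number is reached simultaneously by all parts of a partition into any fixed number of equal samples.

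For suitable sizes, rounding a fuzzy partition comes within a factor $O(\ln\ln X)$ of this optimum in polynomial time. Whether the optimum itself can be reached in polynomial time remains open.
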